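\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Klow}{K_{\mathrm{low}}}
\newcommand{\Pst}{P_{\mathrm{st}}}
\newcommand{\Qst}{Q_{\mathrm{st}}}
\newcommand{\pist}{\pi_{\mathrm{st}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Swapping on the Blume-Emery-Griffiths model]{A short proof of the mixing dichotomy for the Swapping Algorithm on the Blume-Emery-Griffiths model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J10; Secondary 60K35}

\begin{abstract}
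Ebbers, Kn\"opfel, L\"owe and Vermet showed that Swapping and Simulated Tempering on the mean-field Blume-Emery-Griffiths model mix rapidly if the phase transition is of second order, and torpidly if it is of first order. We give a short, self-contained proof of both statements. Its main step reduces the Swapping chain to the motion of one replica, by a martingale decomposition and the Cauchy-Schwarz inequality. The proof also gives an explicit polynomial bound and covers the tricritical parameter value.
\end{abstract}

\maketitle

\section{Introduction}

Markov chain Monte Carlo methods sample from a distribution by running a chain that converges to it. For a Gibbs measure with several modes, a local Metropolis chain typically needs exponential time to pass from one mode to another. The Swapping Algorithm \cite{Geyer} and Simulated Tempering \cite{MP} try to avoid this by letting configurations visit higher temperatures.

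Whether this helps depends on the model. Madras and Zheng \cite{MZ} proved rapid mixing for the Curie-Weiss model. Bhatnagar and Randall \cite{BR} proved torpid mixing for the three-state mean-field Potts model and attributed it to the first order phase transition. Zheng \cite{Zheng} showed that, under an overlap condition, Tempering is rapid whenever Swapping is. General criteria are due to Woodard, Schmidler and Huber \cite{WSH1,WSH2}. Their lower bound on the spectral gap, later improved by Lee and Shen \cite{LS}, uses one partition of the state space for all temperatures. Recently Rudzis \cite{Rudzis} obtained a recursion in the number of temperatures, in terms of ratios of partition functions. The resulting product bound loses a constant factor per temperature, which is too much when their number is proportional to the system size, as it is here.

The mean-field Blume-Emery-Griffiths (BEG) model has a transition of first or second order, depending on a parameter $K$; see Ellis, Otto and Touchette \cite{EOT}. Ebbers, Kn\"opfel, L\"owe and Vermet \cite{EKLV} showed that the speed of both algorithms follows the order of the transition. Their proof of rapid mixing, the only one known to us, decomposes the state space three times: by signs, by temperature-dependent basins of a two-dimensional free energy, and by spin counts. The resulting chains are then treated by comparison, canonical paths and coupling.

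The aim of this paper is a simpler proof of their result. It has three ingredients.
\begin{enumerate}
\item Poincar\'e inequalities for one replica imply a Poincar\'e inequality for Swapping (Lemma \ref{lem:replica}). Carrying a replica to high temperature shifts the others by one level, and the $L^2$ cost of this shift telescopes to a constant. This step does not depend on the model.
\item Up to a polynomial factor, the Gibbs measure is a mixture of product measures. The one-replica inequality then follows from paths in a grid of polynomial size.
\item At a first order transition, the energies between those of the coexisting phases are exponentially unlikely at every temperature. This gives one bad cut for both algorithms.
\end{enumerate}

Several of the ideas have a history. Carrying a replica along the temperatures is the mechanism in \cite{MZ,BR,WSH1}, and \cite{EKLV} use it to empty the metastable phase. Martingale decompositions are a standard route to spectral gaps \cite{LY}. The mixture is a discrete Hubbard-Stratonovich transform, and we treat it by the soft decomposition method of Ge, Lee and Risteski \cite{GLR}. The energy barrier is familiar in physics \cite{BN} and is close to the arguments in \cite{BR,WSH2}. We have not found Lemma \ref{lem:replica}, a partial converse to Zheng's theorem, in the literature.

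Section \ref{sec:alg} defines the algorithms, and Section \ref{sec:results} introduces the model and states the results. Rapid mixing is proved in Section \ref{sec:rapid} and torpid mixing in Section \ref{sec:torpid}. The appendices recall the two textbook facts that we use and contain the analysis of the free energy.

\section{Simulated Tempering and Swapping}\label{sec:alg}

We use the chains of \cite{EKLV}. Let $H$ be an energy function on $\Omega=\{-1,0,1\}^N$ and put $Z(b)=\sum_\sigma e^{bH(\sigma)}$ for $b\in\mathbb R$. Fix $\beta>0$ and $c_1>0$, and let
\[
M=\lceil c_1N\rceil,\qquad \beta_k=\frac kM\beta,\qquad
\pi_k(\sigma)=\frac{e^{\beta_kH(\sigma)}}{Z(\beta_k)}\qquad(0\le k\le M).
\]
Neighbouring measures are comparable:
\begin{equation}\label{eq:rho}
\rho^{-1}\le\frac{\pi_{k+1}(\sigma)}{\pi_k(\sigma)}\le\rho,
\qquad\text{where }\rho=\exp\Big(\frac\beta M(\max H-\min H)\Big).
\end{equation}
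Write $\tau\sim\sigma$ if $\tau$ and $\sigma$ differ in exactly one spin. The Metropolis chain $T_k$ proposes each $\tau\sim\sigma$ with probability $1/(4N)$ and accepts it with probability $\min\{1,\pi_k(\tau)/\pi_k(\sigma)\}$. Otherwise it stays at $\sigma$.

\subsection{Simulated Tempering}
The state space is $\Omega\times\{0,\dots,M\}$, with the measure $\pist(\sigma,k)=\pi_k(\sigma)/(M+1)$. The kernel $\Pst$ keeps $k$ and updates $\sigma$ by $T_k$. The kernel $\Qst$ keeps $\sigma$, proposes each level $l=k\pm1$ in $\{0,\dots,M\}$ with probability $1/(2(M+1))$, and accepts it with probability $\min\{1,\pi_l(\sigma)/\pi_k(\sigma)\}$. The Simulated Tempering chain is $\Qst\Pst\Qst$.

\subsection{Swapping}
The state space is $\Omega^{M+1}$, with the measure $\pi=\pi_0\otimes\dots\otimes\pi_M$. We call the components of $x=(x_0,\dots,x_M)$ replicas. With probability $1/2$ the kernel $P$ does nothing, and otherwise it picks $k$ uniformly and updates $x_k$ by $T_k$. The kernel $Q$ proposes each of the $M$ exchanges $x_k\leftrightarrow x_{k+1}$ with probability $1/(2M)$ and accepts the proposed state $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$, which is at least $\rho^{-1}$. The Swapping chain is $QPQ$.

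The kernels $\Pst,\Qst,P,Q$ are reversible and hold with probability at least $1/2$.

\section{Results}\label{sec:results}

For $K>0$ the mean-field BEG model has the energy
\[
H(\sigma)=-\sum_{j=1}^N\sigma_j^2+\frac KN S(\sigma)^2,\qquad S(\sigma)=\sum_{j=1}^N\sigma_j .
\]
Throughout, $c$ and $C$ denote positive constants that depend only on $K,\beta,c_1$ and may change from line to line. Note that $\rho\le e^{\beta(K+1)/c_1}$, and that changing one spin changes $H$ by at most $4K+1$.

We begin by rewriting the model. For $b\ge0$ and $m\in[-1,1]$ let
\begin{equation}\label{eq:w}
w_{b,m}(\sigma)=\prod_{j=1}^N e^{b(-\sigma_j^2+2Km\sigma_j-Km^2)}
=\exp\Big(bH(\sigma)-\frac{bK}{N}\big(S(\sigma)-Nm\big)^2\Big).
\end{equation}
This product weight has total mass $e^{Ng(b,m)}$, where
\[
g(b,m)=\log\sum_{s=-1}^1e^{b(-s^2+2Kms-Km^2)} .
\]
The function $g$ is analytic, even in $m$, and convex in $b$. Put $\varphi(b)=\max_{|m|\le1}g(b,m)$ and $\Upsilon=\{-1,-1+\frac1N,\dots,1\}$. We have $w_{b,m}(\sigma)\le e^{bH(\sigma)}$, with equality if $S(\sigma)=Nm$. Hence
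\begin{equation}\label{eq:sandwich}
w_{b,m}\le e^{bH}\le\sum_{m'\in\Upsilon}w_{b,m'},
\qquad e^{N\varphi(b)}\le Z(b)\le(2N+1)e^{N\varphi(b)} .
\end{equation}

The following theorem is proved in Appendix \ref{app:g}. Let $K_c=3/(2\log4)\approx1.0820$. By a maximizer at $b$ we mean a point of $[-1,1]$ at which $g(b,\cdot)$ equals $\varphi(b)$.

\begin{theorem}\label{thm:g}
Let $K>1$. There is $\beta_*\in(0,\infty)$ such that $0$ is the only maximizer for $0<b<\beta_*$ and is not a maximizer for $b>\beta_*$. Moreover:
\begin{enumerate}
\item[(a)] The function $\psi(b)=\varphi(b)-g(b,0)$ is nondecreasing on $[0,\infty)$.
\item[(b)] If $K\ge K_c$, then for every $b>0$ there is exactly one maximizer $m_*(b)$ in $[0,1]$, and $g(b,\cdot)$ has no other local maximum in $(0,1]$. With $m_*(0)=0$, the function $m_*$ is continuous on $[0,\infty)$.
\item[(c)] If $K<K_c$, then there are exactly three maximizers $0,\pm m_1$ at $\beta_*$, and $\partial_bg(\beta_*,m_1)>\partial_bg(\beta_*,0)$.
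\end{enumerate}
\end{theorem}

Let us relate this to the notation of \cite{EOT,EKLV}. There the equilibrium macrostates are the probability vectors $(a_{-1},a_0,a_1)$ that maximize
\[
b\big(-a_{-1}-a_1+K(a_1-a_{-1})^2\big)-\sum_sa_s\log a_s .
\]
By $y^2=\max_m(2my-m^2)$ and the Gibbs variational principle, they correspond bijectively to the maximizers of $g(b,\cdot)$, through $m=a_1-a_{-1}$. Thus $\beta_*$ is the first order transition point $\beta_c^{(1)}(K)$ if $K<K_c$, and the second order transition point $\beta_c^{(2)}(K)$ if $K>K_c$. In \cite{EKLV} the first order regime is written as $\Klow<K<K_c$. Appendix \ref{app:Klow} shows that $\Klow=1$. The next two theorems therefore contain both mixing theorems of \cite{EKLV} and their corollaries.

\begin{theorem}\label{thm:torpid}
Let $1<K<K_c$ and $\beta>\beta_*$. Then both chains mix torpidly: there is $\gamma>0$, depending only on $K$, such that for all large $N$
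\[
\Gap(\Qst\Pst\Qst)\le e^{-\gamma N}\qquad\text{and}\qquad\Gap(QPQ)\le e^{-\gamma N}.
\]
\end{theorem}

\begin{theorem}\label{thm:rapid}
Let $K\ge K_c$ and $\beta>0$. Then both chains mix rapidly:
\[
\Gap(QPQ)\ge cN^{-9}\qquad\text{and}\qquad\Gap(\Qst\Pst\Qst)\ge cN^{-8}.
\]
\end{theorem}

We have not tried to optimize the exponents.

\section{Proof of Theorem \ref{thm:rapid}}\label{sec:rapid}

\subsection{Reduction to one replica}
It is convenient to drop the transition probabilities from the Dirichlet forms. On $\Omega\times\{0,\dots,i\}$ write $(\tau,l)\sim(\sigma,k)$ if either $l=k$ and $\tau\sim\sigma$, or $\tau=\sigma$ and $|l-k|=1$. For a function $F$ on this set put $F_k=F(\cdot,k)$ and
\[
\D_i(F)=\sum_{k=0}^i\sum_\sigma\pi_k(\sigma)\sum_{(\tau,l)\sim(\sigma,k)}\big(F_l(\tau)-F_k(\sigma)\big)^2 .
\]
For a function $f$ on $\Omega^{M+1}$, let $\Gamma_kf(x)$ be the sum of $(f(y)-f(x))^2$ over the moves $x\to y$ that change one spin of $x_k$ or exchange $x_k$ with $x_{k-1}$ or $x_{k+1}$. Put $\D(f)=\sum_{k=0}^M\E_\pi\Gamma_kf$.

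Since all kernels hold with probability at least $1/2$, we have $QPQ\ge\frac14P$ and $QPQ\ge\frac14Q$ entrywise, and likewise for Tempering. All acceptance probabilities are at least $c$. So each of the above moves has probability at least $cN^{-2}$ for Swapping and at least $cN^{-1}$ for Tempering. Taking into account the factor $1/(M+1)$ in $\pist$, we get
\begin{equation}\label{eq:forms}
\D(f)\le CN^2\,\Ecal_{QPQ}(f),\qquad \D_M(F)\le CN^2\,\Ecal_{\Qst\Pst\Qst}(F),
\end{equation}
where $\Ecal$ is the Dirichlet form (Appendix \ref{app:prep}).

The next lemma holds for an arbitrary energy function.

\begin{lemma}\label{lem:replica}
Suppose that $\Var_{\pi_i}(F_i)\le A\,\D_i(F)$ for all $i\le M$ and all functions $F$ on $\Omega\times\{0,\dots,i\}$. Then for all $f$
\[
\Var_\pi(f)\le A\rho\,(M+1)\,\D(f).
\]
\end{lemma}

\begin{proof}
Let $X$ have law $\pi$ and put $f_i=\E[f(X)\mid X_i,\dots,X_M]$. By orthogonality of martingale increments,
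\begin{equation}\label{eq:mart}
\Var_\pi(f)=\sum_{i=0}^M\E\,\Var(f_i\mid X_{i+1},\dots,X_M).
\end{equation}
Fix $i$ and a value $\xi$ of $(X_{i+1},\dots,X_M)$. For $y\in\Omega^i$, $\sigma\in\Omega$ and $0\le k\le i$, insert $\sigma$ at level $k$:
\[
[y,\sigma,k]=(y_0,\dots,y_{k-1},\sigma,y_k,\dots,y_{i-1},\xi).
\]
Let $\nu_k=\pi_0\otimes\dots\otimes\pi_{k-1}\otimes\pi_{k+1}\otimes\dots\otimes\pi_i$. If $(\sigma,y)$ has law $\pi_k\otimes\nu_k$, then $[y,\sigma,k]$ has the law of $X$ given $\xi$. Define
\[
F_k(\sigma)=\sum_y\nu_i(y)\,f([y,\sigma,k]),
\]
with the same measure $\nu_i$ for every $k$. Then $F_i=f_i(\cdot,\xi)$.

We compare $\nu_i$ with $\nu_k$. Write $Z_j=Z(j\beta/M)$, also for $j=-1$. Since $\sum_\sigma\pi_j(\sigma)^2/\pi_{j+1}(\sigma)=Z_{j-1}Z_{j+1}/Z_j^2$,
\begin{equation}\label{eq:telescope}
\sum_y\frac{\nu_i(y)^2}{\nu_k(y)}=\prod_{j=k}^{i-1}\frac{Z_{j-1}Z_{j+1}}{Z_j^2}
=\frac{Z_i/Z_{i-1}}{Z_k/Z_{k-1}}\le\rho .
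\end{equation}
The last step holds because each ratio $Z_j/Z_{j-1}$ is an average of $e^{\beta H/M}$. By \eqref{eq:telescope} and the Cauchy-Schwarz inequality,
\[
\big(F_l(\tau)-F_k(\sigma)\big)^2\le\rho\sum_y\nu_k(y)\big(f([y,\tau,l])-f([y,\sigma,k])\big)^2 .
\]
As $(\tau,l)$ runs over the neighbours of $(\sigma,k)$, the moves $[y,\sigma,k]\to[y,\tau,l]$ are distinct moves counted in $\Gamma_k$. Summing with the weights $\pi_k(\sigma)$ gives
\[
\Var(f_i\mid\xi)=\Var_{\pi_i}(F_i)\le A\,\D_i(F)\le A\rho\sum_{k=0}^i\E[\Gamma_kf(X)\mid\xi].
\]
Average over $\xi$ and insert the result in \eqref{eq:mart}.
\end{proof}

\subsection{Paths to infinite temperature}
Let $K\ge K_c$ and consider the grid $\Lambda_i=\{0,\dots,i\}\times\Upsilon$. Call $(k,m)$ and $(k',m')$ adjacent if $|k-k'|\le1$ and $|m-m'|\le1/N$. To $z=(k,m)$ we attach a product probability measure and a weight:
\[
\mu_z=e^{-Ng(\beta_k,m)}\,w_{\beta_k,m},\qquad W(z)=\frac{e^{Ng(\beta_k,m)}}{Z(\beta_k)} .
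\]
With $J(b,m)=\varphi(b)-g(b,m)$, the bounds \eqref{eq:sandwich} become
\begin{gather}
W(z)\mu_z\le\pi_k\le\sum_{m'\in\Upsilon}W(k,m')\mu_{(k,m')},\label{eq:mix}\\
(2N+1)^{-1}e^{-NJ(\beta_k,m)}\le W(z)\le e^{-NJ(\beta_k,m)}.\label{eq:WJ}
\end{gather}

\begin{lemma}\label{lem:path}
For every $z\in\Lambda_i$ there is a path $z=z_0,z_1,\dots,z_L=(0,0)$ of adjacent points of $\Lambda_i$ such that $L\le CN^2$ and $W(z)\le CN\,W(z_n)$ for all $n$.
\end{lemma}

\begin{proof}
Let $z=(k,m)$. By symmetry we may assume $m\ge0$. We first join $(\beta_k,m)$ to $(0,0)$ by a continuous curve in $[0,\beta_k]\times[0,1]$ along which $J$ does not increase. If $k=0$, take the straight segment, on which $J=0$. Otherwise move $m$ uphill to a local maximum of $g(\beta_k,\cdot)$. By Theorem \ref{thm:g}(b), this is $0$ or $m_*(\beta_k)$. Now decrease $b$ to $0$. In the first case follow $(b,0)$, where $J=\psi(b)$, and use Theorem \ref{thm:g}(a). In the second case follow $(b,m_*(b))$, where $J=0$.

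Choose points along the curve so that consecutive ones differ by at most $\beta/M$ in $b$ and $1/N$ in $m$. Round both coordinates down to the grid and erase loops. This gives a path of adjacent points with $L\le|\Lambda_i|\le CN^2$. Since $J$ is Lipschitz on $[0,\beta]\times[-1,1]$, it is at most $J(\beta_k,m)+C/N$ on this path. Now apply \eqref{eq:WJ}.
\end{proof}

\subsection{Speed of convergence}

\begin{lemma}\label{lem:one}
For all $i\le M$ and all functions $F$ on $\Omega\times\{0,\dots,i\}$,
\[
\E_{\pi_i}\big(F_i-\E_{\pi_0}F_0\big)^2\le CN^6\,\D_i(F).
\]
\end{lemma}

\begin{proof}
For $z=(k,m)\in\Lambda_i$ put $\bar F(z)=\E_{\mu_z}F_k$, so that $\bar F(0,0)=\E_{\pi_0}F_0$. The Efron-Stein inequality \eqref{eq:ES} and $W(z)\mu_z\le\pi_k$ give
\begin{equation}\label{eq:within}
W(z)\Var_{\mu_z}(F_k)\le\D_i(F).
\end{equation}
Let $z'=(k',m')\in\Lambda_i$ be adjacent to $z$. The measure $\mu_z$ is proportional to $\exp(\beta_k\sum_j(-\sigma_j^2+2Km\sigma_j))$, and this exponent changes by at most $C$ when $z$ is replaced by $z'$. Hence $\mu_{z'}\le C\mu_z$. By Jensen's inequality, \eqref{eq:mix} and \eqref{eq:within},
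\begin{align}
W(z)\big(\bar F(z')-\bar F(z)\big)^2
&\le C\,W(z)\,\E_{\mu_z}\big(F_{k'}-\bar F(z)\big)^2\notag\\
&\le C\,\E_{\pi_k}(F_{k'}-F_k)^2+C\,W(z)\Var_{\mu_z}(F_k)\notag\\
&\le C\,\D_i(F).\label{eq:between}
\end{align}
Along the path of Lemma \ref{lem:path}, the Cauchy-Schwarz inequality and \eqref{eq:between} yield
\[
W(z)\big(\bar F(z)-\bar F(0,0)\big)^2
\le CNL\sum_{n<L}W(z_n)\big(\bar F(z_{n+1})-\bar F(z_n)\big)^2\le CN^5\,\D_i(F).
\]
Finally, by the upper bound in \eqref{eq:mix},
\[
\E_{\pi_i}\big(F_i-\bar F(0,0)\big)^2\le\sum_{z\in\{i\}\times\Upsilon}W(z)\Big[\Var_{\mu_z}(F_i)+\big(\bar F(z)-\bar F(0,0)\big)^2\Big].
\]
Each of the $2N+1$ terms is at most $CN^5\D_i(F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rapid}]
By Lemma \ref{lem:one}, the hypothesis of Lemma \ref{lem:replica} holds with $A=CN^6$. Together with \eqref{eq:forms} this gives $\Var_\pi(f)\le CN^9\Ecal_{QPQ}(f)$. For Tempering, average Lemma \ref{lem:one} over $i$ to obtain
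\[
\Var_{\pist}(F)\le CN^6\D_M(F)\le CN^8\Ecal_{\Qst\Pst\Qst}(F).
\]
Both claims now follow from \eqref{eq:gap}.
\end{proof}

\section{Proof of Theorem \ref{thm:torpid}}\label{sec:torpid}

\subsection{The idea}
Let $1<K<K_c$. By Theorem \ref{thm:g}(c), the phases that coexist at $\beta_*$ have different energies per spin,
\[
e_0=\partial_bg(\beta_*,0)<e_1=\partial_bg(\beta_*,m_1).
\]
We cut the state space halfway between them. Put $u=(e_0+e_1)/2$, $\eta=(e_1-e_0)/2$ and
\[
U=\{\sigma:H(\sigma)>uN\},\qquad\Ncal=\{\sigma:|H(\sigma)-uN|\le4K+1\}.
\]
A single spin change can enter or leave $U$ only from a configuration in $\Ncal$. Since $g$ is convex in $b$, the tangents to $g(\cdot,0)$ and $g(\cdot,m_1)$ at $\beta_*$ give
\begin{equation}\label{eq:kink}
\varphi(b)-bu\ge\varphi(\beta_*)-\beta_*u+\eta|b-\beta_*|\qquad(b\ge0).
\end{equation}

\subsection{One bad cut for all temperatures}

\begin{lemma}\label{lem:window}
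There is $\gamma>0$, depending only on $K$, such that $\pi_k(\Ncal)\le CNe^{-2\gamma N}$ for all $k$.
\end{lemma}

\begin{proof}
Put $\theta_*=\varphi(\beta_*)-\beta_*u$ and $\theta(m)=\min_{0\le b\le2\beta_*}(g(b,m)-bu)$. We claim that $\theta(m)<\theta_*$ for all $m\in[-1,1]$. If $m$ is not a maximizer at $\beta_*$, take $b=\beta_*$. If it is, then $\partial_bg(\beta_*,m)\ne u$, and a suitable $b$ near $\beta_*$ will do. Since $\theta$ is continuous, $\theta\le\theta_*-2\gamma$ on $[-1,1]$ for some $\gamma>0$.

For $m\in\Upsilon$ and $0\le b\le2\beta_*$, formula \eqref{eq:w} gives
\[
\#\{\sigma\in\Ncal:S(\sigma)=Nm\}\;e^{buN}\le C\sum_\sigma w_{b,m}(\sigma)=Ce^{Ng(b,m)}.
\]
Optimizing over $b$ and summing over $m$, we find $|\Ncal|\le CNe^{N(\theta_*-2\gamma)}$. On the other hand, by \eqref{eq:sandwich} and \eqref{eq:kink}, every $\sigma\in\Ncal$ satisfies
\[
\pi_k(\sigma)\le Ce^{N(\beta_ku-\varphi(\beta_k))}\le Ce^{-N\theta_*}.\qedhere
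\]
\end{proof}

\subsection{The bad cut for Tempering and Swapping}
Let $\beta>\beta_*$. Chernoff's bound, \eqref{eq:sandwich} and \eqref{eq:kink} give
\begin{align*}
\pi_0(U)&\le e^{-\beta_*uN}\frac{Z(\beta_*)}{Z(0)}\le(2N+1)e^{-\eta\beta_*N},\\
\pi_M(U^c)&\le e^{(\beta-\beta_*)uN}\frac{Z(\beta_*)}{Z(\beta)}\le(2N+1)e^{-\eta(\beta-\beta_*)N}.
\end{align*}
So for large $N$ there is a first level $j$ with $\pi_j(U)\ge1/2$, and $j\ge1$. By \eqref{eq:rho}, $\pi_j(U^c)\ge\pi_{j-1}(U^c)/\rho\ge1/(2\rho)$. Hence $\Var_{\pi_j}(\one_U)\ge1/(4\rho)$. Consider the test functions
\[
F(\sigma,k)=\one_U(\sigma),\qquad f(x)=\sum_{k=0}^M\one_U(x_k).
\]
They satisfy $\Var_{\pist}(F)\ge1/(4\rho(M+1))$ and $\Var_\pi(f)\ge1/(4\rho)$.

Temperature moves do not change them, so $\Qst F=F$ and $Qf=f$. A spin update changes them by at most $1$, and only if the updated configuration lies in $\Ncal$. Therefore both
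\[
\Ecal_{\Qst\Pst\Qst}(F)=\Ecal_{\Pst}(F)\qquad\text{and}\qquad\Ecal_{QPQ}(f)=\Ecal_P(f)
\]
are at most $\max_k\pi_k(\Ncal)$. By Lemma \ref{lem:window} and \eqref{eq:gap}, both gaps are at most $CN^2e^{-2\gamma N}$. This proves Theorem \ref{thm:torpid}. \qed

\begin{remark}
The arXiv version of \cite{EKLV} cuts along a strip around zero magnetization and uses that $0$ is a local maximum at every temperature. For $K$ just below $K_c$ this fails on an interval of temperatures, because the function $\kappa$ in Appendix \ref{app:g} is still decreasing at $\log4$. The energy cut does not need this property.
\end{remark}

\appendix

\section{General preparations}\label{app:prep}

A kernel $R$ that is reversible for a measure $\mu$ on a finite set has the Dirichlet form
\[
\Ecal_R(f)=\langle f,(I-R)f\rangle_\mu=\frac12\sum_{x,y}\mu(x)R(x,y)\big(f(x)-f(y)\big)^2 .
\]
If $R$ is positive semidefinite, its absolute spectral gap is
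\begin{equation}\label{eq:gap}
\Gap(R)=\min_{f\text{ nonconstant}}\frac{\Ecal_R(f)}{\Var_\mu(f)};
\end{equation}
see \cite[Chapter 13]{LPW}. This applies to $QPQ$ and $\Qst\Pst\Qst$, because $P$ and $\Pst$ are positive semidefinite and $Q$ and $\Qst$ are self-adjoint.

The Efron-Stein inequality \cite[Theorem 3.1]{BLM} states that for a random vector $\sigma$ with independent coordinates, $\Var f(\sigma)\le\frac12\sum_j\E(f(\sigma^{(j)})-f(\sigma))^2$, where $\sigma^{(j)}$ is $\sigma$ with the $j$th coordinate resampled. Bounding the resampling probabilities by $1$, we get for every product measure $\mu$ on $\Omega$
\begin{equation}\label{eq:ES}
\Var_\mu(f)\le\sum_\sigma\mu(\sigma)\sum_{\tau\sim\sigma}\big(f(\tau)-f(\sigma)\big)^2 .
\end{equation}

\section{Analysis of $g$}\label{app:g}

Fix $b>0$ and put $a=e^b$, $h=2bKm$ and $\lambda(h)=\log(1+2a^{-1}\cosh h)$. A spin $s$ with law proportional to $e^{-bs^2+hs}$ has mean $\lambda'(h)\in(-1,1)$ and variance
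\[
v(h)=\lambda''(h)=\frac{2a\cosh h+4}{(a+2\cosh h)^2}\le1 .
\]
In this notation $g=\lambda(h)-bKm^2$, and
\begin{equation}\label{eq:dm}
\partial_mg=2bK\big(\lambda'(h)-m\big),\qquad\partial_m^2g=2bK\big(2bKv(h)-1\big).
\end{equation}
In particular, every local maximum of $g(b,\cdot)$ lies in $(-1,1)$ and satisfies $m=\lambda'(h)$. At such a point, and also at $m=0$,
\begin{equation}\label{eq:db}
\partial_bg=\E\big(-s^2+2Kms-Km^2\big)=(K-1)m^2-v(h).
\end{equation}

Part (i) of the next lemma reflects the convex-concave shape of $\lambda'$, which also underlies the analysis in \cite{EOT}.

\begin{lemma}\label{lem:v}
\textup{(i)} On $[0,\infty)$, the function $v$ takes each value at most twice, and at most once if $b\le\log4$. If $b>\log4$, then $v(h)>v(0)$ for small $h>0$.

\textup{(ii)} If $h>0$ and $v(h)\ge v(0)$, then $\lambda(h)-\lambda(0)<\frac h2\lambda'(h)$.
\end{lemma}

\begin{proof}
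Writing $v=a/Y-(a^2-4)/Y^2$ with $Y=a+2\cosh h$, we compute
\[
v(t)-v(r)=\frac{2(\cosh t-\cosh r)\,B(r,t)}{(a+2\cosh r)^2(a+2\cosh t)^2},
\]
where
\[
B(r,t)=a^3-8a-8(\cosh r+\cosh t)-4a\cosh r\cosh t .
\]
So for $0\le r<t$ the difference $v(t)-v(r)$ has the sign of $B(r,t)$. The function $B$ is strictly decreasing in each variable, and $B(0,0)=(a-4)(a+2)^2$. This proves (i).

In (ii) we have $B(0,h)\ge0$. Let $0<r<h/2$ and $t=h-r$. Then $\cosh r\cosh t<\cosh h$ and $\cosh r+\cosh t\le1+\cosh r\cosh t$. Hence $B(r,t)>B(0,h)\ge0$, that is, $v(h-r)>v(r)$. Integration by parts now gives
\begin{align*}
\frac h2\lambda'(h)-\lambda(h)+\lambda(0)&=\int_0^h\Big(r-\frac h2\Big)v(r)\,dr\\
&=\int_0^{h/2}\Big(\frac h2-r\Big)\big(v(h-r)-v(r)\big)\,dr>0 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:max}
Let $K\ge1$ and $b>0$.

\textup{(i)} The function $g(b,\cdot)$ has at most one local maximum in $(0,1]$. If $b\le\log4$, it has at most one in $[0,1]$.

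\textup{(ii)} If $m>0$ is a maximizer at $b$, then $\partial_bg(b,m)>\partial_bg(b,0)$.

\textup{(iii)} The function $\psi$ is nondecreasing. If there is a positive maximizer at $b$, then $\psi(b')>\psi(b)$ for all $b'>b$.
\end{lemma}

\begin{proof}
(i) There is a critical point between any two local maxima, and $0$ is always critical. Two local maxima in $(0,1]$ would thus give four zeros of $\partial_mg$ in $[0,1]$, and by Rolle's theorem three zeros of $\partial_m^2g$. Two local maxima in $[0,1]$ would give two zeros of $\partial_m^2g$. Now use \eqref{eq:dm} and Lemma \ref{lem:v}(i).

(ii) Since $m=\lambda'(h)$,
\[
0\le g(b,m)-g(b,0)=\lambda(h)-\lambda(0)-\frac h2\lambda'(h).
\]
Lemma \ref{lem:v}(ii) forces $v(h)<v(0)$, and the claim follows from \eqref{eq:db}.

(iii) The function $\psi$ is continuous and nonnegative, with $\psi(0)=0$. If $m>0$ is a maximizer at $b$, then (ii) gives $\psi(b')\ge g(b',m)-g(b',0)>\psi(b)$ for all $b'$ slightly larger than $b$. If there is no positive maximizer, then $\psi(b)=0$. So every point is a minimum of $\psi$ on some right neighbourhood, and by continuity $\psi$ is nondecreasing. The strict inequality therefore extends to all $b'>b$.
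\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:g}]
Part (a) is Lemma \ref{lem:max}(iii). If $2bK\le1$, then $g(b,\cdot)$ is even and concave, so $\psi(b)=0$. Also $\psi(b)\ge g(b,1)-g(b,0)\ge b(K-1)-\log3$. Hence $\beta_*=\max\{b:\psi(b)=0\}$ lies in $(0,\infty)$. The point $0$ is a maximizer exactly for $b\le\beta_*$. By Lemma \ref{lem:max}(iii), it is the only one for $0<b<\beta_*$.

By \eqref{eq:dm}, $\partial_m^2g(b,0)$ has the sign of $K-\kappa(b)$, where $\kappa(b)=(e^b+2)/(4b)$. We have $\kappa(\log4)=K_c$. The derivative $\kappa'$ has the sign of $(b-1)e^b-2$, so it is negative on $(0,\log4]$.

(b) Let $K\ge K_c$. For $b$ slightly larger than $\log4$ we have $\kappa(b)<K$, so $0$ is not a maximizer. Thus $\beta_*\le\log4$. For $b\le\log4$ there is only one local maximum in $[0,1]$. For $b>\log4$ there is a maximizer in $(0,1]$, none at $0$, and only one local maximum in $(0,1]$. This proves the first assertion. Uniqueness and compactness imply that $m_*$ is continuous on $(0,\infty)$, and it vanishes on $[0,\beta_*)$.

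(c) Let $K<K_c$ and suppose that $0$ is the only maximizer at $\beta_*$. Then the positive maximizer at $b$ tends to $0$ as $b\downarrow\beta_*$. Rolle's theorem, applied to $\partial_mg(b,\cdot)$ between $0$ and this maximizer, gives $\partial_m^2g(\beta_*,0)=0$ in the limit. So $\kappa(\beta_*)=K<K_c$, which implies $\beta_*>\log4$. By \eqref{eq:dm} and Lemma \ref{lem:v}(i), $\partial_m^2g(\beta_*,m)>0$ for small $m>0$. This is impossible, since $0$ is a maximizer. Hence there is a positive maximizer $m_1$ at $\beta_*$, and Lemma \ref{lem:max}(i) and (ii) complete the proof.
\end{proof}

\section{The value of $\Klow$}\label{app:Klow}

For $b>\log4$, the critical value $K_c^{(1)}(b)$ of \cite{EOT} is the threshold such that the equilibrium macrostate is unique exactly for $K<K_c^{(1)}(b)$. In \cite{EKLV}, $\Klow$ is defined as $\lim_{b\to\infty}K_c^{(1)}(b)$, and the value $1$ is reported as a numerical conjecture from \cite{EOT}.

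\begin{lemma}
$\Klow=1$.
\end{lemma}

\begin{proof}
For $K=1$ we have $e^{g(b,m)}=\sum_se^{-b(s-m)^2}\le1+2e^{-b/4}$, so $\psi(b)\le\varphi(b)\to0$ as $b\to\infty$. By Lemma \ref{lem:max}(iii), there is no positive maximizer at any $b>0$. Hence $K_c^{(1)}(b)>1$ for all $b>\log4$. For each $K>1$, Theorem \ref{thm:g} gives $K_c^{(1)}(b)\le K$ for all large $b$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} B.~A. Berg and T.~Neuhaus. Multicanonical ensemble: a new approach to simulate first-order phase transitions. \emph{Phys. Rev. Lett.} 68 (1992), 9--12.

\bibitem{BR} N.~Bhatnagar and D.~Randall. Torpid mixing of simulated tempering on the Potts model. \emph{Proc. 15th ACM-SIAM Symposium on Discrete Algorithms} (2004), 478--487. See also: Simulated tempering and swapping on mean-field models, arXiv:1508.04521.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

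\bibitem{EKLV} M.~Ebbers, H.~Kn\"opfel, M.~L\"owe and F.~Vermet. Mixing times for the Swapping Algorithm on the Blume-Emery-Griffiths model. arXiv:1206.4162 (2012).

\bibitem{EOT} R.~S. Ellis, P.~T. Otto and H.~Touchette. Analysis of phase transitions in the mean-field Blume-Emery-Griffiths model. \emph{Ann. Appl. Probab.} 15 (2005), 2203--2254.

\bibitem{GLR} R.~Ge, H.~Lee and A.~Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793 (2018).

\bibitem{Geyer} C.~J. Geyer. Markov chain Monte Carlo maximum likelihood. \emph{Computing Science and Statistics: Proc. 23rd Symposium on the Interface} (1991), 156--163.

\bibitem{LS} H.~Lee and Z.~Shen. Improved bound for mixing time of parallel tempering. arXiv:2304.01303 (2023).

\bibitem{LPW} D.~A. Levin, Y.~Peres and E.~L. Wilmer. \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

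\bibitem{LY} S.~L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156 (1993), 399--433.

\bibitem{MZ} N.~Madras and Z.~Zheng. On the swapping algorithm. \emph{Random Structures Algorithms} 22 (2003), 66--97.

\bibitem{MP} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.} 19 (1992), 451--458.

\bibitem{Rudzis} P.~Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551 (2026).

\bibitem{WSH1} D.~B. Woodard, S.~C. Schmidler and M.~Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.} 19 (2009), 617--640.

\bibitem{WSH2} D.~B. Woodard, S.~C. Schmidler and M.~Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14 (2009), 780--804.

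\bibitem{Zheng} Z.~Zheng. On swapping and simulated tempering algorithms. \emph{Stochastic Process. Appl.} 104 (2003), 131--154.

\end{thebibliography}

\end{document}
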